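\documentclass{article}
\usepackage{amsmath,amssymb}
\begin{document}

\begin{center}
{\bf\Large A Direct Proof of the $n$-Dimensional Stability Test\\[3pt]
for Multivariable Interval Control Systems}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vskip 0.5cm

\begin{quote}
{\bf Abstract:} Let $B,D$ be real $n\times n$ interval polynomial matrices and $A,C$ fixed real polynomial matrices. Wang, Wang and Yu reduced the Hurwitz stability of $BA+DC$ to that of an $n$-dimensional testing set. We prove their theorem directly, by examining an unstable zero of least modulus. The proof does not use the Kamal--Dahleh theorem, the Box Theorem or the Edge Theorem, and it allows the degree of the determinant to drop.
\end{quote}

\section{Introduction}

The coefficients of a plant are often known only to lie in given intervals, and a controller must then stabilize every plant compatible with these bounds. One therefore looks for a small subfamily, called a testing set, whose stability implies that of the entire family.

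For one interval polynomial, Kharitonov (1978) \cite{khar} found a testing set with four members. The Edge Theorem of Bartlett, Hollot and Huang (1988) \cite{bart} treats polytopes of polynomials. The Box Theorem of Chapellat and Bhattacharyya (1989) \cite{chap} gives a one-dimensional test for sums $\sum F_iP_i$, where the $F_i$ are fixed and the $P_i$ are interval polynomials. These results are usually stated for families of constant degree. For Kharitonov's theorem that hypothesis is known to be unnecessary \cite{hern,will,elsi}.

In the multivariable case, Kokame and Mori \cite{koka} obtained an $n$-dimensional test for a single $n\times n$ interval polynomial matrix. It is rederived in \cite{edge} by applying the Box Theorem repeatedly along columns and rows. For $BA+DC$, Kamal and Dahleh \cite{kama} obtained a test of dimension $2n$. Wang, Wang and Yu \cite[Theorem 1]{wwy} lowered the dimension to $n$, starting from the Kamal--Dahleh theorem and applying the Box Theorem to each row. Their statement has no degree hypothesis, although the Box Theorem they invoke has one. A later version \cite{wwyl} assumes a nonsingular leading coefficient matrix, and combines the Kamal--Dahleh theorem with the Edge Theorem.

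Our aim is to prove the theorem of \cite{wwy}, with no degree hypothesis, without any of these results. A single extremal choice replaces all the successive reductions: take an unstable zero as close to the origin as possible, with as many parameters at their bounds as possible. Apart from linear algebra and compactness, only the continuity of polynomial zeros is needed.

Several ingredients are classical. Lemma 1(a) is the Kharitonov rectangle of Dasgupta \cite{dasg}; see also \cite{minn}. Affine dependence of a determinant on rows and columns also drives the proofs in \cite{edge,wwy}. The two cases in Lemma 2 are a form of the dimension count behind the Edge Theorem \cite{bart}, and related rank conditions are used for multilinear families in \cite{poly}. What we add is the extremal choice, which handles all rows and columns at once, and a short treatment of degree drop in this setting.

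\section{Preliminaries}

Polynomials have real coefficients unless stated otherwise. We write $j=\sqrt{-1}$, $\deg 0=-\infty$ and $H=\{z\in\mathbb C:\operatorname{Re}z\ge0\}$.

\medskip\noindent
{\bf Definition 2.1}\ \ A polynomial is \emph{stable} if it has no zero in $H$. (So the zero polynomial is unstable.) A square polynomial matrix is stable when its determinant is.

\medskip\noindent
{\bf Definition 2.2}\ \ An \emph{interval polynomial} is a set
$\mathcal R=\{\sum_{k=0}^d\rho_ks^k:\ \rho_k^L\le\rho_k\le\rho_k^U\}$.
The coefficient $\rho_k$ is \emph{uncertain} if $\rho_k^L<\rho_k^U$. The (Kharitonov) \emph{vertices} of $\mathcal R$ are
\begin{align*}
r_1&=\rho_0^L+\rho_1^Ls+\rho_2^Us^2+\rho_3^Us^3+\cdots, &
r_2&=\rho_0^L+\rho_1^Us+\rho_2^Us^2+\rho_3^Ls^3+\cdots,\\
r_3&=\rho_0^U+\rho_1^Ls+\rho_2^Ls^2+\rho_3^Us^3+\cdots, &
r_4&=\rho_0^U+\rho_1^Us+\rho_2^Ls^2+\rho_3^Ls^3+\cdots,
\end{align*}
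with superscripts of period four. Its \emph{edges} are the segments $[r_1,r_2]$, $[r_2,r_4]$, $[r_4,r_3]$ and $[r_3,r_1]$. Its \emph{square} consists of the polynomials
\begin{equation}\label{square}
r_1+u(r_3-r_1)+v(r_2-r_1),\qquad (u,v)\in[0,1]^2 .
\end{equation}

Since $r_1+r_4=r_2+r_3$, the corners of $[0,1]^2$ give the vertices and its sides give the edges. By convexity the square lies in $\mathcal R$.

\medskip\noindent
{\bf Lemma 1}\ \ {\it Let $r\in\mathcal R$.

{\rm(a)} For each real $\omega$, some member of the square has the same value as $r$ at $j\omega$.

{\rm(b)} For each $l$, some member of the square has the same coefficient of $s^l$ as $r$.}

\smallskip\noindent
Proof\ \ (a) Term by term, $\operatorname{Re}r(j\omega)=\rho_0-\rho_2\omega^2+\cdots$ lies between the real parts of $r_1(j\omega)$ and $r_3(j\omega)$. Likewise $\operatorname{Im}r(j\omega)=\omega(\rho_1-\rho_3\omega^2+\cdots)$ lies between the imaginary parts of $r_1(j\omega)$ and $r_2(j\omega)$. As $r_3-r_1$ is even and $r_2-r_1$ is odd, $u$ and $v$ adjust these two parts separately.

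(b) The coefficients of $s^l$ in $r_1$ and $r_4$ are the two ends of the corresponding interval, so a point of $[r_1,r_4]$ will do. \hfill$\square$

\medskip
We use the continuity of zeros in two standard forms, both consequences of Rouch\'e's theorem.
\begin{itemize}
\item[(C1)] If a nonzero polynomial of degree at most $N$ has a zero with positive real part, then so does every sufficiently close polynomial of degree at most $N$.
\item[(C2)] Along a continuous path of polynomials of constant degree with no zero on the imaginary axis, the number of zeros in $H$, counted with multiplicity, is constant.
\end{itemize}

\section{Main Results}

Let $\mathcal X$ be an $n\times m$ interval polynomial matrix, $m\ge n$. This means that the entries of $X\in\mathcal X$ range independently over interval polynomials. Let $F$ be a fixed $m\times n$ polynomial matrix, and put
\[
f_X=\det(XF).
\]
The family of \cite{kama,wwy} is the case
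\begin{equation}\label{model}
X=\begin{pmatrix}B&D\end{pmatrix},\qquad
F=\begin{pmatrix}A\\ C\end{pmatrix},\qquad XF=BA+DC .
\end{equation}
By the Cauchy--Binet formula, $f_X$ is a combination of the $n\times n$ minors of $X$ with fixed polynomial coefficients. Hence, with the other entries held fixed,
\begin{equation}\label{affine}
\text{$f_X$ is affine over $\mathbb R[s]$ in any one row, and in any one column, of $X$.}
\end{equation}

We define two subfamilies $\mathcal T\subseteq\mathcal P\subseteq\mathcal X$.
\begin{itemize}
\item $X\in\mathcal P$ if every entry lies in its square.
\item $X\in\mathcal T$ if every entry lies on one of its edges, and each row and each column has at most one entry that is not a vertex.
\end{itemize}

In the case (\ref{model}), $\mathcal T$ is exactly the testing set $\mathcal{BD}\cap\mathcal B_E\mathcal D_E$ of \cite{wwy}. Indeed, the Kamal--Dahleh set $\mathcal B_E\mathcal D_E$ requires each of $B$ and $D$ to have edge entries along some permutation and vertices elsewhere. Vertices lie on edges, and a partial permutation can be completed. So this says that all entries lie on edges, with at most one non-vertex entry in each row and column of $B$ and of $D$. The set $\mathcal{BD}$ adds the requirement that each full row of $X$ have at most one non-vertex entry.

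The following lemma is the heart of the proof.

\medskip\noindent
{\bf Lemma 2}\ \ {\it If $f_X$ is stable for all $X\in\mathcal T$, then it is stable for all $X\in\mathcal P$.}

\smallskip\noindent
Proof\ \ Using (\ref{square}) in each entry, write the members of $\mathcal P$ as $X(t)$ with $t\in[0,1]^{2nm}$, and put $f_t=f_{X(t)}$. Call a coordinate of $t$ \emph{free} if it lies in $(0,1)$.

Suppose that $f_t(z)=0$ for some pair $(z,t)$ with $z\in H$. These pairs form a closed set and the cube is compact, so $|z|$ attains a minimum over them. Among the pairs with least $|z|$, choose one with the fewest free coordinates.

Two of the free coordinates belong to the same row or the same column of $X(t)$, possibly to the same entry. For otherwise $X(t)$ would lie in $\mathcal T$, and $f_t$ would be stable. By (\ref{affine}), adding real numbers $\alpha,\beta$ to these two coordinates turns $f_t$ into
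\[
f_t+\alpha g+\beta h,
\]
where $g,h$ are real polynomials independent of $\alpha,\beta$.

\emph{Case 1: $g(z)$ and $h(z)$ are linearly dependent over $\mathbb R$.} Take a real pair $(\alpha,\beta)\ne(0,0)$ with $\alpha g(z)+\beta h(z)=0$. Move the two coordinates in this direction until one of them first reaches $0$ or $1$. Then $z$ is still a zero and there are fewer free coordinates, a contradiction.

\emph{Case 2: $g(z)$ and $h(z)$ are linearly independent over $\mathbb R$.} Then $z\neq0$, because $g(0)$ and $h(0)$ are real. For $w$ near $z$, the numbers $g(w),h(w)$ still form a real basis of $\mathbb C$. So the equation
\[
f_t(w)+\alpha g(w)+\beta h(w)=0
\]
has a real solution $(\alpha,\beta)$, which tends to $(0,0)$ as $w\to z$. Take $w=(1-\varepsilon)z\in H$, with $\varepsilon>0$ so small that both coordinates stay in $(0,1)$. This contradicts the minimality of $|z|$. \hfill$\square$

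\medskip\noindent
{\bf Theorem 1}\ \ {\it Let $\mathcal X$ and $F$ be real, as above. Then $XF$ is stable for all $X\in\mathcal X$ if and only if it is stable for all $X\in\mathcal T$. In particular, $BA+DC$ is stable for all admissible $B,D$ if and only if it is stable for all $(B,D)\in\mathcal{BD}\cap\mathcal B_E\mathcal D_E$.}

\smallskip\noindent
Proof\ \ (Sufficiency) By Lemma 2, $f_X$ is stable on $\mathcal P$. By Lemma 1(a), each value $X(j\omega)$ with $X\in\mathcal X$ is also the value at $j\omega$ of a member of $\mathcal P$. Therefore
\begin{equation}\label{axis}
\text{no $f_X$ with $X\in\mathcal X$ has a zero on the imaginary axis.}
\end{equation}

Let $N$ be the largest degree of $f_X$ on $\mathcal X$. The coefficient of $s^N$ in $f_X$ is a nonzero polynomial in the uncertain coefficients, so it is nonzero on a dense subset of $\mathcal X$. Suppose that some $f_X$ is unstable. By (\ref{axis}) and (C1), we may perturb $X$ so that $f_X$ is unstable and has degree $N$.

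Consider an entry $x$ of $X$ outside its square, and let its highest uncertain coefficient be that of $s^l$. By (\ref{affine}), $f_X=gx+h$ with polynomials $g,h$ independent of $x$. Varying that coefficient alone changes $f_X$ by a nonzero constant times $s^lg$, so $\deg(s^lg)\le N$. Lemma 1(b) gives a member $y$ of the square with $\deg(y-x)<l$, and hence $\deg\big((y-x)g\big)<N$. Thus the determinant keeps degree $N$ while the entry moves along the segment from $x$ to $y$. By (\ref{axis}) and (C2), it remains unstable. Doing this for each such entry in turn gives a member of $\mathcal P$ with unstable determinant $f_X$, a contradiction.

(Necessity) $\mathcal T$ is a subset of $\mathcal X$. \hfill$\square$

\medskip\noindent
{\bf Remark 1}\ \ The two paragraphs following (\ref{axis}) serve only to allow degree drop. Under the constant-degree hypothesis needed by the proofs in \cite{wwy,wwyl}, one sentence replaces them: join $X$ to any member of $\mathcal P$ by a segment and apply (C2).

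\medskip\noindent
{\bf Remark 2}\ \ Theorem 1 also holds when $F$ has complex coefficients, provided that all $f_X$ are nonzero and have the same degree. Their zeros are then bounded. In Lemma 2, choose $|z|$ largest instead of least, and in Case 2 take $w\in H$ near $z$ with $|w|>|z|$. The reality of $F$ was used only to show that $z\ne0$, which is no longer needed. The proviso cannot simply be omitted: the constants $b+jd$ with $b,d\in[-1,1]$ are nonzero on the testing set, but vanish at $b=d=0$.

\section{Applications}

Since $m$ is arbitrary, Theorem 1 covers plants that are not square. Let the plant be $D^{-1}B$ and the controller $AC^{-1}$, where $B$ is $n\times p$, $A$ is $p\times n$, and $C,D$ are $n\times n$. Under negative feedback the closed-loop characteristic polynomial is $\det(BA+DC)$. Taking $m=n+p$ gives the following.

\medskip\noindent
{\bf Theorem 2}\ \ {\it Let $B,D$ range over real interval polynomial matrices, and let $A,C$ be fixed and real. The characteristic polynomial is stable for all $B,D$ if and only if it is stable whenever $(B\ \ D)\in\mathcal T$.}

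\medskip
For a plant $BD^{-1}$ and a controller $C^{-1}A$, apply this to the transposes.

Taking $n=1$ in Theorem 1, we recover the Box Theorem \cite{chap} for real polynomials, with no hypothesis on degrees.

\medskip\noindent
{\bf Theorem 3}\ \ {\it Let $F_1,\dots,F_m$ be fixed real polynomials, and let $P_1,\dots,P_m$ range independently over real interval polynomials. Then $\sum F_iP_i$ is always stable if and only if it is stable whenever one $P_i$ lies on an edge and the others are vertices.}

\section{Example}

The testing set is described as minimal in \cite{wwy}. The following family gives a precise sense in which this holds for every $n$. It is in the spirit of Ackermann's examples of multilinear families with an isolated unstable point \cite{acke}.

Let $\Pi$ be the permutation matrix of an $n$-cycle, and take
\begin{gather*}
B=\operatorname{diag}(b_1,\dots,b_n),\quad b_i\in[1,3],\qquad D=I,\\
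A=\operatorname{diag}(s^2+s+2,1,\dots,1),\qquad
C=(s^2+s)A-\operatorname{diag}(s^2,s,\dots,s)\,\Pi .
\end{gather*}
With $b_0=2$, we have
\[
\det(BA+DC)=\prod_{i=0}^n(s^2+s+b_i)-s^{n+1}.
\]
This does not vanish at $0$. It vanishes at $z\in H\setminus\{0\}$ exactly when
\[
\prod_{i=0}^n\Big(1+z+\frac{b_i}{z}\Big)=1 .
\]
Every factor has real part at least $1$. So the equation holds exactly when every factor equals $1$, that is, when $b_i=-z^2$ for all $i$. Hence the only unstable member is $b_1=\dots=b_n=2$, whose determinant vanishes at $\pm j\sqrt2$.

This member has $n$ non-vertex entries, so a test confined to matrices with fewer would miss it. Moreover, we may permute the columns of $X=(B\ \ D)$, and the rows of $F$ correspondingly, without changing $XF$. This moves the non-vertex entries to any prescribed $n$ positions in distinct rows and columns. Thus none of the $(2n)!/n!$ patterns of edge positions in $\mathcal T$ can be dropped from a test valid for all data.

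\section{Conclusions}

The $n$-dimensional test of Wang, Wang and Yu rests on one observation. If two free parameters share a row or a column, then either one of them can be moved to a bound while an unstable zero is kept, or that zero can be moved toward the origin. Together with the Kharitonov rectangle and the continuity of zeros, this proves the test for real data, whether or not the degree is constant.

\end{document}
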